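# Weak Topologies of Unbounded Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Y$ be superreflexive Banach spaces with unconditional bases. We show that if a convex subset of $X$ that is not finitely well-positioned is weakly homeomorphic to a subset of $Y$, then $X$ and $Y$ have isomorphic infinite dimensional subspaces. Thus, for distinct $p,q\in(1,\infty)$, a convex subset of $\ell_p$ embeds weakly in $\ell_q$ exactly when it is finitely well-positioned. The positive cones of the spaces $\ell_p$, $1<p<\infty$, are pairwise not weakly homeomorphic, and the same holds for the spaces $L_p[0,1]$. In contrast, all closed convex subsets of separable reflexive spaces that are not finitely well-positioned are sequentially weakly homeomorphic.

*Keywords:* Finitely well-positioned sets, weak topology, Keller's theorem, totally incomparable spaces

*2020 Mathematics Subject Classification:* 46B80, 52A07, 57N17

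## 1. Introduction

The weak topology of a bounded convex set says little about the space that contains it. By Keller's theorem [13], every infinite dimensional bounded closed convex subset of a separable reflexive space is weakly homeomorphic to the Hilbert cube. We ask how large a convex set must be at infinity before its weak topology reflects the ambient linear structure.

The answer involves a notion from noncoercive optimization. Adly, Ernst and Théra [1] call a set *well-positioned* if it lies in a translate of a cone $\{x:f(x)\ge\|x\|\}$, with $f$ a continuous linear functional. Marinacci and Montrucchio [17] studied finite unions of such sets, which they call *finitely well-positioned*. They showed that in reflexive spaces these sets retain much of finite dimensional asymptotic analysis. They also showed that, among closed convex sets, they are the weakly locally compact ones.

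In separable reflexive spaces, Klee's classification [14] therefore applies to finitely well-positioned closed convex sets and gives a countable list of topological types. We prove that, in a wide class of spaces, rigidity begins immediately outside this class of sets.

Say that $C\subseteq X$ *embeds weakly* in $Y$ if, for the weak topologies, it is homeomorphic to a subset of $Y$. A space has the *unconditional subsequence property* if each normalized weakly null sequence has an unconditional basic subsequence. This holds for subspaces of spaces with an unconditional basis, such as $\ell_p$ and $L_p=L_p[0,1]$ with $1<p<\infty$. Two Banach spaces are *totally incomparable* if they have no isomorphic infinite dimensional closed subspaces.

**Theorem 1.1.** *Let $X$ and $Y$ be infinite dimensional separable superreflexive spaces with the unconditional subsequence property. The following are equivalent:*

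(i) *$X$ and $Y$ are totally incomparable;*

(ii) *the convex subsets of $X$ that embed weakly in $Y$ are exactly the finitely well-positioned ones.*

The theorem applies to very thin sets. The convex hull of $0$ and the vectors $(\log n)e_n$ in $\ell_p$ has no interior and contains no ray. Yet it embeds weakly in a space $Y$ as above only if $Y$ contains a linear copy of $\ell_p$. No uniform continuity is required of the embedding.

The main step, Theorem 3.1, holds in all superreflexive spaces and uses continuity at only one point. Its proof is a law of large numbers. We evaluate the embedding at a sum of many randomly chosen far away vectors, and expand the result into terms that depend on one summand, two summands, and so on. Uniform convexity makes the terms of order at least two negligible. The first order terms then produce a linear correspondence.

The closest earlier work concerns whole vector spaces. Banakh [3] posed the problem of classifying their weak topologies and solved its sequential version for spaces with separable dual. Heisey [8] studied bounded weak\* topologies. The papers [15], [12] and [16] distinguish weak topologies from topologies of pointwise convergence. We know of no published result that distinguishes the weak topologies of the cones $\ell_p^+$, $1<p<\infty$.

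Several tools are borrowed. Lemma 3.2 is in the spirit of Okunev's method, as used in [15]. Section 4 combines an array version of the spreading models of Brunel and Sucheston [5] with Hoeffding's decomposition [9]. Ramsey arguments on sums of $k$ basis vectors are familiar from metric embedding theory, notably [11].

Section 2 fixes notation. Section 3 reduces the main step to an asymptotic linearity property, which is proved in Section 4. Section 5 treats finitely well-positioned sets and sequential homeomorphisms. Section 6 contains the proof of Theorem 1.1 and its consequences.

## 2. Notation and Preliminaries

All spaces are real Banach spaces, and $B_X$ is the closed unit ball of $X$. A *sequence of directions* of $C$ is a sequence $u_n=x_n/\|x_n\|$ with $x_n\in C$ and $\|x_n\|\to\infty$. We use the following results from [17, Proposition 3.1, Theorem 3.6 and Corollary 3.19].

**Proposition 2.1.** *Let $C$ be a subset of a reflexive space $X$.*

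(i) *$C$ is finitely well-positioned if and only if it has no weakly null sequence of directions.*

(ii) *In this case $\|x\|\le c+\max_{l\le m}|f_l(x)|$ on $C$, for some $c$ and some $f_1,\dots,f_m\in X^*$.*

(iii) *A linear subspace is finitely well-positioned if and only if its dimension is finite.*

For a sequence $v=(v_i)$ in $X$ and finitely supported scalars $c=(c_i)$, put
$$|c|_v=\max_{\pm}\Big\|\sum\pm c_iv_i\Big\|=\sup_{f\in B_{X^*}}\sum|c_if(v_i)|.$$

A sequence is *suppression unconditional* if deleting terms from a linear combination never increases its norm. Every normalized weakly null sequence has a subsequence $(u_n)$ with a *spreading model* $(e_i)$, defined by
$$\Big\|\sum_{i\le m}c_ie_i\Big\|=\lim_{n_1\to\infty,\ n_1<\dots<n_m}\Big\|\sum_{i\le m}c_iu_{n_i}\Big\|.$$
This model is suppression unconditional (see [2], [5]).

Superreflexive spaces have equivalent uniformly convex norms [7]. Let $Z$ be uniformly convex, and let $W$ be finitely representable in $Z$. There are $K\ge1$ and $\varepsilon\in(0,1)$, depending only on $Z$, such that every suppression unconditional sequence $x_1,\dots,x_L$ in $W$ or in $W^*$ satisfies
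$$K^{-1}L^{\varepsilon}\min_l\|x_l\|\le\Big\|\sum_{l\le L}x_l\Big\|\le KL^{1-\varepsilon}\max_l\|x_l\|. \tag{1}$$
This follows from James's estimates for basic sequences in superreflexive spaces [10]. The constants are uniform because the $\ell_2$-sum of any sequence of such spaces $W$ is uniformly convex [6].

There is also $\varrho<1$, depending only on $Z$, such that for $x,y\in W$,
$$\|x+y\|\le9\|x-y\|\quad\Longrightarrow\quad\|x+y\|\le2\varrho\max(\|x\|,\|y\|). \tag{2}$$
Indeed, either $\|x+y\|$ is at most this maximum, or $\|x-y\|$ is at least one ninth of it and uniform convexity applies.

## 3. General Results

**Theorem 3.1.** *Let $X$ and $Y$ be superreflexive. Let $C\subseteq X$ be convex, with $0\in C$, and let $(u_n)$ be a weakly null sequence of directions of $C$. Suppose that $h:C\to Y$ is injective, that $h(0)=0$, and that $h$ and $h^{-1}:h(C)\to C$ are weak-to-weak continuous at $0$.*

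*Then there are seminormalized weakly null sequences $(v_i)$ in $X$ and $(w_i)$ in $Y$, and $\gamma>0$, such that:*

(i) *the $v_i$ are successive blocks of $(u_n)$ with nonnegative coefficients;*

(ii) *$\gamma^{-1}|c|_v\le|c|_w\le\gamma|c|_v$ for all finitely supported $c$.*

The proof has two ingredients. The first extracts a uniform estimate from continuity.

**Lemma 3.2.** *Let $0\in A\subseteq X$, and let $h:A\to Y$ be weak-to-weak continuous at $0$, with $h(0)=0$. For every sufficiently large integer $M$, each $g\in B_{Y^*}$ admits $f_1,\dots,f_M\in MB_{X^*}$ such that*
$$x\in A,\quad|g(h(x))|>M\quad\Longrightarrow\quad\max_l|f_l(x)|\ge1.$$

**Proof.** Let $G_n$ consist of the $g\in Y^*$ for which there are $f_1,\dots,f_n\in nB_{X^*}$ such that $|g(h(x))|>1$ implies $\max_l|f_l(x)|\ge1$. These sets cover $Y^*$ by continuity. They are norm closed because $(nB_{X^*})^n$ is weak\* compact.

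By Baire's theorem, some $G_n$ contains a ball $g_0+\rho B_{Y^*}$. If $\|g\|\le1$ and $|g(h(x))|>2/\rho$, then $g_0$ or $g_0+\rho g$ has modulus greater than $1$ at $h(x)$. So any $M\ge\max(2n,2/\rho)$ works. $\square$

The second ingredient says that a fixed number of functionals cannot tell the points of a certain long segment from points of the graph of $h$.

**Proposition 3.3.** *Let $X$ and $Y$ be uniformly convex, and put $Z=X\oplus_2Y$. Let $C$ and $(u_n)$ be as in Theorem 3.1. Let $h:C\to Y$ be weak-to-weak continuous at $0$, with $h(0)=0$.*

*Given $r\in\mathbb N$, $\eta>0$ and $\Lambda\ge1$, there is $(v,w)\in Z$, where $v$ is a norm one nonnegative finite combination of the $u_n$, with the following property. For all $\lambda\in[0,\Lambda]$ and $\zeta_1,\dots,\zeta_r\in B_{Z^*}$, some $x\in C$ satisfies*
$$\max_{l\le r}\big|\zeta_l\big((x,h(x))-\lambda(v,w)\big)\big|\le\eta.$$

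We prove this in Section 4.

**Proof of Theorem 3.1.** Renorm both spaces to be uniformly convex, and pass to a basic subsequence of $(u_n)$. Choose $M$ for which Lemma 3.2 holds for both $h$ and $h^{-1}$. Apply Proposition 3.3 to successive tails of $(u_n)$, with
$$r=M+1,\qquad\eta=\frac1{2M},\qquad\Lambda=(M+1)4^i.$$
This gives pairs $(v_i,w_i)$ satisfying (i), with $\|v_i\|=1$.

Fix $g\in B_{Y^*}$ and take $f_1,\dots,f_M$ from Lemma 3.2. Suppose that $|g(w_i)|\ge4^{-i}$. Use the proposition with $\lambda=(M+1)/|g(w_i)|$ and the functionals $(0,g)$ and $(f_l/M,0)$. The resulting $x$ has $|g(h(x))|>M$. Hence $|f_l(x)|\ge1$ for some $l$, and then $\lambda|f_l(v_i)|\ge1/2$. Therefore, for all $i$,
$$|g(w_i)|\le2(M+1)\max_l|f_l(v_i)|+4^{-i}. \tag{3}$$
Symmetrically, each $f\in B_{X^*}$ admits $g_1,\dots,g_M\in MB_{Y^*}$ such that, for all $i$,
$$|f(v_i)|\le2(M+1)\max_l|g_l(w_i)|+4^{-i}.$$

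Multiply these inequalities by $|c_i|$ and sum. Since $\max|c_i|\le|c|_v$, setting $\gamma_0=2(M+1)M^2$ gives
$$|c|_w\le(\gamma_0+\tfrac13)|c|_v,\qquad|c|_v\le\gamma_0|c|_w+\tfrac13|c|_v.$$
This proves (ii), which also shows that $(w_i)$ is seminormalized. The normalized basic sequence $(v_i)$ is weakly null by reflexivity. By (3), so is $(w_i)$. $\square$

## 4. Asymptotic Linearity

Assume the hypotheses of Proposition 3.3. Put $H(x)=(x,h(x))$, and let $M$ be given by Lemma 3.2 for $H:C\to Z$.

Pass to a subsequence of $(u_n)$ with a spreading model $(e_i)$, and set $\varphi(n)=\|e_1+\dots+e_n\|$. The function $\varphi$ is nondecreasing, and (1) gives
$$K^{-1}L^\varepsilon\varphi(n)\le\varphi(Ln)\le KL^{1-\varepsilon}\varphi(n)\qquad(L,n\in\mathbb N). \tag{4}$$

In Sections 4.1 and 4.2 we fix $a>0$ and an integer $k\ge2$. It is essential that $M$, $K$, $\varepsilon$, $\varrho$ and $\varphi$ do not depend on them.

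### 4.1. The Limit Array

Let $Q_j=\mathbb Q\cap(j-1,j)$ for $1\le j\le k$, and call the elements of $Q=\bigcup_jQ_j$ *indices*. A *word* is an element $\omega$ of $\prod_j(Q_j\cup\{*\})$. Its *support* is the set of indices occurring in it. It is *full* if it contains no $*$. A *shift* is an increasing bijection of $Q$ that preserves each $Q_j$.

An *arrangement* is a strictly increasing map $\iota$ from a finite set of indices into $\mathbb N$. We write $\iota\to\infty$ when its least value tends to infinity. For a full word $\omega$, put
$$z(\iota,\omega)=H\Big(a\sum_{t\in\operatorname{supp}\omega}u_{\iota(t)}\Big).$$
This is defined for all sufficiently far $\iota$, since $ka\,u_n\in C$ for large $n$. Continuity at $0$ shows that $z(\iota,\omega)\rightharpoonup0$ along every sequence $\iota\to\infty$. In particular, these vectors are eventually bounded.

By Ramsey's theorem and diagonalization, we may pass to a further subsequence of $(u_n)$ for which all the limits
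$$\Big\|\sum c_\omega z_\omega\Big\|:=\lim_{\iota\to\infty}\Big\|\sum c_\omega z(\iota,\omega)\Big\| \tag{5}$$
exist. They define a seminorm on finite combinations of symbols $z_\omega$, with $\omega$ full. Let $W$ be the associated Banach space. It is finitely representable in $Z$, and each shift $\sigma$ acts on it as a surjective isometry with $\sigma z_\omega=z_{\sigma\omega}$.

For a finite family $\mathcal F$ of full words, (5) expresses convergence of support functions. Thus, in the Hausdorff metric of $\mathbb R^{\mathcal F}$,
$$\{(\zeta(z(\iota,\omega)))_{\omega\in\mathcal F}:\zeta\in B_{Z^*}\}\longrightarrow\{(\zeta(z_\omega))_{\omega\in\mathcal F}:\zeta\in B_{W^*}\}. \tag{6}$$

When a position $j$ is understood, $\omega[t]$ denotes $\omega$ with its $j$-th entry replaced by $t$.

**Lemma 4.1.** *The vectors $z_\omega\in W$ can be defined for all words, compatibly with shifts, so that:*

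(i) *$z_\omega$ is a norm limit of convex combinations of vectors $z_{\omega'}$, where $\omega'$ is obtained by filling all the stars of $\omega$;*

(ii) *if $\omega_j=*$, $\zeta\in W^*$ and $\eta>0$, then $|\zeta(z_{\omega[t]}-z_\omega)|\le\eta$ for all but finitely many $t\in Q_j$;*

(iii) *for each $F\subseteq Q$, replacing all indices outside $F$ by $*$ defines a linear contraction $P_F$ on $W$;*

(iv) *$z_{(*,\dots,*)}=0$.*

**Proof.** Fix a position $j$, a full word $\omega$ and an increasing cofinal sequence $(t_i)$ in $Q_j$. By reflexivity and Mazur's theorem, some successive convex blocks $b_n$ of $(z_{\omega[t_i]})$ converge in norm to a vector $b$. Put $\eta_n=\|b_n-b\|$.

A *placement* of $b_n$ is a combination with the same coefficients at any increasing choice of indices in $Q_j$. If $b_n'$ is a placement, shift invariance gives $\|b_n'-b_m\|=\|b_n-b_m\|$ for large $m$. Hence $\|b_n'-b\|=\eta_n$. By shift invariance again, the same coefficients and errors work for all values of the other entries of $\omega$.

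Make such a choice for each position. Given any word, average simultaneously in all its starred positions, using the $n$-th coefficients. Changing one position at a time shows that these averages form a Cauchy sequence whose limit does not depend on the placements. Call this limit $z_\omega$. Compatibility with shifts and (i) follow.

If $\omega_j=*$, then $z_\omega$ lies within $\eta_n$ of every placement of the $n$-th average of the vectors $z_{\omega[t]}$. So there cannot be infinitely many $t$ with $\zeta(z_{\omega[t]}-z_\omega)>\eta$. The same holds for $-\zeta$, which proves (ii).

For (iii), take a finite combination of the $z_\omega$ and an index $t$ occurring in it. Shifts can move $t$ to any nearby index while fixing the other indices that occur. Averaging these isometric images and passing to the limit replaces $t$ by $*$ without increasing the norm. Repeat this for each index outside $F$.

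For (iv), fix $\eta>0$ and choose an average $c$ in all $k$ positions, every placement of which is within $\eta$ of $z_{(*,\dots,*)}$. Realize $c$ in $Z$ by a far arrangement. Now move its $k$ groups of integers arbitrarily far to the right, one group at a time, starting with the last. Two consecutive vectors in this process jointly realize two placements of $c$. By (5), they differ by at most $3\eta$, provided the initial arrangement is far enough. The final vectors tend weakly to $0$. Hence $\|c\|\le3k\eta$, and (iv) follows. $\square$

Write $\omega'\le\omega$ if $\omega'$ is obtained from $\omega$ by replacing some indices by stars. Let $|\omega|$ be the size of the support, and define
$$y_\omega=\sum_{\omega'\le\omega}(-1)^{|\omega|-|\omega'|}z_{\omega'}.$$
Inclusion and exclusion gives
$$z_\omega=\sum_{\omega'\le\omega}y_{\omega'},\qquad P_Fy_\omega=\begin{cases}y_\omega&\text{if }\operatorname{supp}\omega\subseteq F,\\0&\text{otherwise.}\end{cases} \tag{7}$$
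In particular, vectors $y_\omega$ with pairwise disjoint supports are suppression unconditional. If $\operatorname{supp}\omega=\{t\}$, we write $y_t$ for $y_\omega$. By Lemma 4.1(iv), this vector equals $z_\omega$.

### 4.2. Three Estimates

**Lemma 4.2.** *Let $\omega$ be a random word supported in a finite nonempty set $F$, with $\mathbb P(t\in\operatorname{supp}\omega)\le\pi$ for each $t\in F$. Then, for $\zeta\in B_{W^*}$,*
$$\mathbb P(|\zeta(z_\omega)|>M)\le2M^2a\pi\varphi(|F|).$$

**Proof.** Fix $n$. For $j=1,\dots,k$ in turn, replace a star in position $j$ by an independent index, uniformly distributed on $n$ new points of $Q_j$. By Lemma 4.1(ii), these points can be chosen so that the finitely many strict inequalities $|\zeta(z_\omega)|>M$ persist. Let $\omega'$ be the resulting random full word.

By (6), for each far arrangement there is $\zeta'\in B_{Z^*}$ that satisfies the same strict inequalities on the vectors $z(\iota,\omega')$. Apply Lemma 3.2 to $\zeta'$, and then Markov's inequality. The probability in question is at most
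$$a\sum_{l\le M}\sum_t\mathbb P(t\in\operatorname{supp}\omega')\,|f_l(u_{\iota(t)})|.$$
By suppression unconditionality of the spreading model, the upper limit of this expression as $\iota\to\infty$ is at most
$$2M^2a\big(\pi\varphi(|F|)+k\varphi(n)/n\big).$$
Finally, $\varphi(n)/n\to0$ by (4). $\square$

**Lemma 4.3.** *There are constants $C_1\le C_2\le\cdots$, depending only on $M$, $K$ and $\varepsilon$, with the following property. Suppose that $n_0\in\mathbb N$ and $a\varphi(n_0)\le n_0$. If $\omega^1,\dots,\omega^n$ have pairwise disjoint supports of size at most $d$, then for all $\zeta\in B_{W^*}$,*
$$\sum_{l\le n}|\zeta(y_{\omega^l})|\le C_d\big(n_0+n_0^\varepsilon n^{1-\varepsilon}\big). \tag{8}$$

**Proof.** In this proof, $A$ denotes varying constants that depend only on $d$, $M$, $K$ and $\varepsilon$.

Suppose that $|\zeta(z_{\omega^l})|>M$ for $Tn_0$ of the words, where $T\in\mathbb N$. Choose one of them uniformly at random. Lemma 4.2 and (4) give
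$$1\le\frac{2M^2a\varphi(dTn_0)}{Tn_0}\le2M^2Kd\,T^{-\varepsilon}.$$
So there are at most $An_0$ such words. If $|\zeta(y_\omega)|>2^dM$ and $|\omega|\le d$, then $|\zeta(z_{\omega'})|>M$ for some $\omega'\le\omega$. Consequently, every family as in the statement satisfies
$$\#\{l:|\zeta(y_{\omega^l})|>2^dM\}\le An_0. \tag{9}$$

Let $F$ be the union of the supports. Given $L\in\mathbb N$, choose shifts $\sigma_1,\dots,\sigma_L$ for which the sets $\sigma_iF$ are disjoint, and put $\zeta_i=\zeta\circ P_F\circ\sigma_i^{-1}$. The adjoints of the projections in Lemma 4.1(iii), together with Lemma 4.1(iv), show that $(\zeta_i)$ is suppression unconditional. Thus $\|\sum\zeta_i\|\le KL^{1-\varepsilon}$.

The functional $\sum\zeta_i$ takes the value $\zeta(y_{\omega^l})$ at each $y_{\sigma_i\omega^l}$. Applying (9) to the enlarged family of words yields
$$\#\{l:|\zeta(y_{\omega^l})|>2^dMKL^{1-\varepsilon}\}\le An_0/L.$$
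Hence, for $s\ge2^dMK$, at most $An_0s^{-1/(1-\varepsilon)}$ of the numbers $|\zeta(y_{\omega^l})|$ exceed $s$. Integrating in $s$ shows that the sum in (8) is at most $An_0$ when $n\le n_0$.

For general $n$, split $\sum\pm y_{\omega^l}$ into $\lceil n/n_0\rceil$ groups of at most $n_0$ terms, and apply the upper estimate in (1). $\square$

We record a consequence. Let $I\subseteq Q$ be finite and let $\delta>0$. By (8), the number $n$ of indices $t\in I$ with $|\zeta(y_t)|>\delta$ satisfies $\delta n\le C_1(n_0+n_0^\varepsilon n^{1-\varepsilon})$. This bounds $n/n_0$. A second use of (8) gives
$$\sum_{t\in I,\ |\zeta(y_t)|>\delta}|\zeta(y_t)|\le D_\delta n_0, \tag{10}$$
where $D_\delta$ depends only on $\delta$, $M$, $K$ and $\varepsilon$.

The next lemma disposes of the nonlinear terms.

**Lemma 4.4.** *Let $n_0$ be as in Lemma 4.3, let $N=2^m\ge n_0$, and let each $I_j\subseteq Q_j$ have $N$ elements. For $S\subseteq\{1,\dots,k\}$, let $\Omega_S$ consist of the words with $\omega_j\in I_j$ for $j\in S$ and stars elsewhere. If $|S|\ge2$, then for all $\zeta\in B_{W^*}$,*
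$$N^{-|S|}\sum_{\omega\in\Omega_S}|\zeta(y_\omega)|\le2C_k\varrho^m.$$

**Proof.** It suffices to estimate the norm of $x_0=\sum_{\Omega_S}\pm y_\omega$ for arbitrary signs. Identify each $I_j$ with the group $\mathbb Z_2^m$, and fix distinct $j,j'\in S$.

Suppose that a subsum $x_{b-1}$ has been chosen, where $1\le b\le m$. Split it as $x'+x''$, according to whether the $b$-th bit of $\omega_j+\omega_{j'}$ is $0$ or $1$. Let $E\subseteq I_j$ and $E'\subseteq I_{j'}$ consist of the indices whose $b$-th bit is $1$, and put
$$U=(2P_{Q\setminus E}-\mathrm{Id})(2P_{Q\setminus E'}-\mathrm{Id}).$$
Then $\|U\|\le9$, and (7) gives $U(x'-x'')=x'+x''$. Let $x_b$ be whichever of $x'$ and $x''$ has the larger norm. By (2), $\|x_{b-1}\|\le2\varrho\|x_b\|$.

After $m$ steps, $\|x_0\|\le N\varrho^m\|x_m\|$, and $x_m$ is a sum over the words with one prescribed value of $\omega_j+\omega_{j'}$. Under simultaneous translation of all entries in $S$, these words split into $N^{|S|-2}$ orbits. Each orbit consists of $N$ words with disjoint supports. By (8), $\|x_m\|\le N^{|S|-2}\cdot2C_kN$, as required. $\square$

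### 4.3. A Law of Large Numbers

**Proof of Proposition 3.3.** Since $\eta$ is arbitrary, it is enough to obtain the error $3\eta$. Put $\Gamma=32M^2(2M+8)\Lambda$. Choose, in this order:

- $\delta\in(0,1)$ with $\sqrt{\delta\Gamma}\le\eta/(4r)$;
- a power of two $L$ with $2D_\delta/L\le\eta/(4r)$;
- an integer $k\ge2$ with $k^\varepsilon\ge2\Lambda KL$;
- $N=2^m\ge L$ with $\beta:=2^{k+1}C_k\varrho^m\le\min(1/4,\eta/(4r))$.

Set $a=2\Lambda N/\varphi(kN)$ and $n_0=N/L$. By (4),
$$a\varphi(n_0)\le2\Lambda Kk^{-\varepsilon}N\le n_0.$$
Construct $W$ for these $a$ and $k$. Fix sets $I_j\subseteq Q_j$ of size $N$, and put
$$I=\bigcup_jI_j,\qquad\bar y=\frac1N\sum_{t\in I}y_t.$$
Fix $\zeta\in B_{W^*}$, and write $\tau_t=\zeta(y_t)$ and $\tau_*=0$.

*Step 1: reduction to first order terms.* Let $\omega$ have independent entries $\omega_j\in I_j\cup\{*\}$, with each index having probability at most $1/N$. By (7) and Lemma 4.4,
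$$\mathbb E\Big|\zeta(z_\omega)-\sum_j\tau_{\omega_j}\Big|\le\beta. \tag{11}$$

*Step 2: a bound independent of $k$.* We claim that
$$\frac1N\sum_{t\in I,\ |\tau_t|\le1}|\tau_t|\le\Gamma. \tag{12}$$
Put $\vartheta_0=1/(16M^2\Lambda)$. In each position, independently, give probability $\vartheta_0/N$ to every $t\in I_j$ with $0<\tau_t\le1$, and the remaining probability to $*$. Lemma 4.2 gives $\mathbb P(|\zeta(z_\omega)|>M)\le1/4$. By (11), the variable $T=\sum_j\tau_{\omega_j}$ therefore satisfies $\mathbb P(T\le M+1)\ge1/2$.

The variance of $T$ is at most its mean $\mu$. If $\mu>2M+2$, Chebyshev's inequality gives $1/2\le4/\mu$. In every case $\mu\le2M+8$. Repeating the argument for $-\zeta$ proves (12).

*Step 3: concentration.* Let $\vartheta\in[0,1]$. This time give probability $\vartheta/N$ to every $t\in I_j$, and probability $1-\vartheta$ to $*$. The sum $\sum_j\tau_{\omega_j}$ has mean $\vartheta\zeta(\bar y)$.

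Split each summand according to whether its modulus is at most $\delta$. By (12), the sum of the small parts has variance at most $\delta\Gamma$. By (10), the sum of the large parts has expected modulus at most $D_\delta/L$. Together with (11), this gives
$$\mathbb E|\zeta(z_\omega-\vartheta\bar y)|\le\beta+\sqrt{\delta\Gamma}+2D_\delta/L<\eta/r.$$

The distribution of $\omega$ does not depend on $\zeta$. So for any $\zeta_1,\dots,\zeta_r\in B_{W^*}$, some word satisfies
$$\max_l|\zeta_l(z_\omega-\vartheta\bar y)|<\eta. \tag{13}$$
By Lemma 4.1(ii), this word can be taken full. For a fixed word, (13) is an open condition on the compact space $(B_{W^*},w^*)^r\times[0,1]$. Hence one finite family $\mathcal F$ of full words serves for all $\zeta_1,\dots,\zeta_r$ and $\vartheta$.

*Step 4: return to $Z$.* By Lemma 4.1(i), each $y_t$ can be approximated by a convex combination of vectors $z_\omega$ with $\omega$ full and $t\in\operatorname{supp}\omega$. This yields a finite nonnegative combination $\sum c_\omega z_\omega$ within $\eta$ of $\bar y$. For a far arrangement of all the indices involved, put
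$$(v',w')=\sum c_\omega z(\iota,\omega).$$

By (6) and (13), if $\iota$ is far enough, then for all $\zeta_1,\dots,\zeta_r\in B_{Z^*}$ and $\vartheta\in[0,1]$ there is $\omega\in\mathcal F$ with
$$\max_l\big|\zeta_l\big(z(\iota,\omega)-\vartheta(v',w')\big)\big|<3\eta.$$
Here $z(\iota,\omega)$ is a point of the graph of $h$.

The vector $v'$ is a nonnegative combination of the $u_n$, in which $u_{\iota(t)}$ has coefficient at least $a/N$ for each $t\in I$. By suppression unconditionality,
$$\lim_{\iota\to\infty}\|v'\|\ge a\varphi(kN)/N=2\Lambda.$$
So we may assume $\|v'\|\ge\Lambda$. Then $(v,w)=(v',w')/\|v'\|$ has the required property. $\square$

## 5. Convex Sets

Finitely well-positioned sets behave topologically much like bounded ones.

**Proposition 5.1.** *Let $C$ be a nonempty finitely well-positioned subset of a separable reflexive space $X$. Then $C$ is weakly metrizable and embeds weakly in every infinite dimensional Banach space. If $C$ is closed and convex, it is weakly homeomorphic to one of*
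$$[0,1]^m\times\mathbb R^n,\qquad[0,1]^m\times[0,1)\qquad(0\le m\le\aleph_0,\ 0\le n<\infty). \tag{14}$$

**Proof.** Take a dense sequence $(g_n)$ in $B_{X^*}$ that contains nonzero multiples of the functionals in Proposition 2.1(ii). The operator $Jx=(2^{-n}g_n(x))$ from $X$ to $\ell_2$ is compact and injective. It is therefore a weak-to-norm homeomorphism on bounded sets.

By Proposition 2.1(ii), a net in $C$ is eventually bounded if it converges weakly or if its image under $J$ converges. So $J$ is a weak-to-norm homeomorphism on all of $C$. Thus $C$ is separable and metrizable, and it embeds in the Hilbert cube. Every infinite dimensional Banach space contains a norm compact copy of that cube.

If $C$ is closed and convex, the convex set $J(C)$ meets each closed ball in a compact set. By Klee's theorem [14], every nonempty locally compact closed convex subset of $\ell_2$ is homeomorphic to a space in (14). $\square$

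For all other closed convex sets, weakly convergent sequences fail to determine the topology, and they retain no information about the ambient space. For whole spaces, the two parts of the next result go back to [19] and to [8], [3], respectively.

**Theorem 5.2.** *Consider closed convex subsets of separable reflexive spaces, with their weak topologies.*

(i) *Such a set is a $k$-space if and only if it is finitely well-positioned.*

(ii) *Any two such sets that are not finitely well-positioned admit a bijection that is sequentially continuous in both directions.*

**Proof.** Metrizable spaces are $k$-spaces, so Proposition 5.1 gives one implication in (i). For the rest, let $C$ fail to be finitely well-positioned. Assume $0\in C$, and choose weakly null directions $u_n=x_n/\|x_n\|$.

(i) Suppose that $C$ is a $k$-space. For $t\in c_0$, the set
$$\{u_n/|t_n|:\ |t_n|>1/\|x_n\|\}\subseteq C$$
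meets each bounded set in a finite set. It is therefore weakly closed, and it omits $0$. Hence there are $m$ and $f_1,\dots,f_m\in mB_{X^*}$ such that
$$|t_n|\le\max_l|f_l(u_n)|+1/\|x_n\|\quad\text{for all }n.$$

For fixed $m$, the set of all $t$ admitting such functionals is closed in $c_0$, by weak\* compactness. One of these sets contains a ball $t^0+\delta B_{c_0}$. Apply this to $t^0+\delta\mathbf 1_{\{1,\dots,N\}}$, and take weak\* cluster points of the functionals as $N\to\infty$. We obtain
$$\delta\le|t_n^0|+\max_l|f_l(u_n)|+1/\|x_n\|\quad\text{for all }n.$$
This is impossible, since the right side tends to $0$.

(ii) By Keller's theorem, each $C\cap nB_X$ is a Hilbert cube. We show that it is a $Z$-set in $C\cap(n+1)B_X$. This means that the identity of the larger cube is uniformly approximable, in a metric for the weak topology, by continuous self-maps that miss the smaller one.

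A partition of unity, followed by a slight contraction towards $0$, approximates the identity by a map into a polytope $P\subseteq C\cap\{\|y\|<n+1\}$. For large $m$ and $y\in P$, the segment $[y,x_m]$ meets the sphere of radius $n+1$ at a unique point $\rho_m(y)$, which depends continuously on $y$. Write $\rho_m(y)-y=s(x_m-y)$. Then $s\|x_m\|$ is bounded uniformly in $m$ and $y$. So $\rho_m(y)-y\rightharpoonup0$ uniformly on $P$, and composing with $\rho_m$ gives the desired approximations.

By Anderson's theorem, a homeomorphism between $Z$-sets of two Hilbert cubes extends to the cubes (see [4], [18]). Given two sets as in (ii), we can therefore construct compatible homeomorphisms between their intersections with the balls of radius $n$. The union of these maps is sequentially continuous in both directions, because weakly convergent sequences are bounded. $\square$

## 6. Applications

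### 6.1. Totally Incomparable Spaces

**Corollary 6.1.** *Let $X$ and $Y$ be superreflexive. Suppose that a convex subset of $X$ is not finitely well-positioned and embeds weakly in $Y$. Then $X$ and $Y$ contain seminormalized weakly null sequences with equivalent spreading models. If both spaces have the unconditional subsequence property, they have isomorphic infinite dimensional closed subspaces.*

**Proof.** After translations, Proposition 2.1(i) allows us to apply Theorem 3.1. Its conclusion (ii) is inherited by common subsequences of $(v_i)$ and $(w_i)$. Pass to a common subsequence along which both have spreading models. These models are unconditional, so (ii) makes them equivalent.

Under the additional hypothesis, we can make both sequences unconditional basic sequences. Then $v_i\mapsto w_i$ extends to an isomorphism of their closed spans. $\square$

**Proof of Theorem 1.1.** Corollary 6.1 and Proposition 5.1 show that (i) implies (ii). Conversely, suppose that an infinite dimensional closed subspace of $X$ is isomorphic to a subspace of $Y$. It is then a convex set that embeds weakly in $Y$. By Proposition 2.1(iii), it is not finitely well-positioned. $\square$

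### 6.2. Classical Spaces and Positive Cones

**Corollary 6.2.** *Let $1<p<\infty$, and let $Y$ be an infinite dimensional superreflexive space with the unconditional subsequence property. A convex set $C\subseteq\ell_p$ embeds weakly in $Y$ if and only if $C$ is finitely well-positioned or $Y$ contains an isomorphic copy of $\ell_p$.*

**Proof.** Every infinite dimensional closed subspace of $\ell_p$ contains a copy of $\ell_p$ [2]. So Corollary 6.1 gives necessity. For sufficiency, use Proposition 5.1 in the first case and restrict a linear embedding in the second. $\square$

**Corollary 6.3.** *Let $p,q\in(1,\infty)$ be distinct.*

(i) *Nonempty closed convex sets $C\subseteq\ell_p$ and $D\subseteq\ell_q$ are weakly homeomorphic if and only if both are finitely well-positioned and they have a common model in (14).*

(ii) *The cones $\ell_p^+$ and $\ell_q^+$ are not weakly homeomorphic. Neither are $L_p^+$ and $L_q^+$.*

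**Proof.** Neither of $\ell_p$ and $\ell_q$ embeds linearly in the other. Thus (i) follows from Corollary 6.2 and Proposition 5.1. The unit vectors form a weakly null sequence of directions of $\ell_p^+$, so (i) distinguishes $\ell_p^+$ from $\ell_q^+$.

The cone $L_p^+$ contains a linear copy of $\ell_p^+$. If $L_p^+$ and $L_q^+$ were weakly homeomorphic, Corollary 6.2 would give linear embeddings of $\ell_p$ in $L_q$ and of $\ell_q$ in $L_p$. The first exists only if $p=q$, $p=2$, or $q<p<2$ [2, Section 6.4]. Together with the symmetric condition, this forces $p=q$. $\square$

**Example 6.4.** Convexity cannot be dropped, even for cones. Let $A_p=\{te_n:t\ge0,\ n\in\mathbb N\}\subseteq\ell_p$, with $1<p<\infty$. This set is not finitely well-positioned. Write $p'$ for the conjugate exponent. A base of weak neighborhoods of $0$ in $A_p$ consists of the sets $\{te_n:tf_n<1\}$, with $f\in\ell_{p'}^+$. Away from $0$, each ray is open and carries its usual topology.

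For $\theta=p'/q'$, the map $f\mapsto f^\theta$ is a bijection from $\ell_{p'}^+$ onto $\ell_{q'}^+$. Hence $te_n\mapsto t^\theta e_n$ is a weak homeomorphism from $A_p$ onto $A_q$. For $p\ne q$, their convex hulls are not weakly homeomorphic, by Corollary 6.2. $\square$

**Remark 6.5.** Superreflexivity enters through (1) and (2). We do not know whether reflexivity suffices in Theorem 3.1, or whether the unconditional subsequence property can be removed from Theorem 1.1. Our results also leave open the classification of the convex sets within a single space, such as $\ell_2$, that are not finitely well-positioned.
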